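# How Many Stocks Does the Maximum Wealth Index Hold? A Sharp Poisson Bound under Random Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum wealth index $S_T^{max}$ is the wealth of the best constant rebalanced portfolio in hindsight, among $M$ stocks over $T$ periods. Qiu and Barron proved that portfolios with few stocks approximate it. We ask for the number $K$ of stocks in the exact maximizer. Start from any array of positive returns and give the stocks random drifts whose joint log-density falls at rate at most $\lambda$ in each coordinate. We prove that $E(1+u/V)^{K-1}\le e^{\lambda u}$ for all $u\ge0$, where $V$ measures the accumulated relative variance of the stocks held. Thus $K-1$ obeys the Chernoff bounds of a Poisson variable of mean $\lambda\bar V$ whenever $V\le\bar V$, however many stocks there are and however they are correlated. The inequality is sharp for every $u$.

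For independent, identically distributed, nonconstant returns bounded away from zero and infinity, we show that $K\sim\sigma\sqrt{2T\log(M/\sqrt T)}$ in probability. Here $\sigma$ is the coefficient of variation, $M/\sqrt T\to\infty$ and $\log M=o(T^{1/3})$. Finally, when random drifts are applied to returns with bounded ratios, we bound independently of $M$ the expected number of stocks that the Qiu–Barron greedy algorithm, with its prespecified weights, ever selects.

# 1 INTRODUCTION

Let $x_{t,i}>0$ be the return of stock $i$ in period $t$, for $1\le i\le M$ and $1\le t\le T$. A portfolio $b$ is a probability vector on the stocks. Rebalancing to $b$ in every period multiplies wealth by

$$S_T(b)=\prod_{t=1}^T b\cdot x_t .$$

Qiu and Barron [15] regard $S_T^{max}=\max_b S_T(b)$ as an asset index. They give a greedy algorithm whose $k$th portfolio has at most $k$ stocks and a wealth exponent within $c^2/(k+3)$ of the maximum, where $c$ depends on volatility. On ten years of S&P 500 data the algorithm does much better than this. It has selected five stocks by step 15, and the same five at step 1000.

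This suggests that the maximizer $b^{max}$ is itself sparse, which no approximation theorem implies. For example, let $M=T$, and let $x_{t,i}$ equal $v>1$ when $t=i$ and $1$ otherwise. By symmetry and strict concavity $b^{max}$ holds all $M$ stocks, however close $v$ is to 1. So we ask how large

$$K=\#\{i:b_i^{max}>0\}$$

is when the market contains some randomness.

Our main result needs only one random number for each stock, namely its drift. Everything else may be chosen by an adversary who does not see the drifts. We show that $K-1$ then satisfies a sharp Poisson bound in which $M$ does not appear. We also find the asymptotic value of $K$ for independent stocks, and we show that the greedy algorithm inherits the sparsity of the maximizer.

Several lines of earlier work bear on the question. Laureti, Medo and Zhang [11] study the "condensation" of Kelly portfolios onto few assets. They count the assets held for independent lognormal returns with known parameters, in a small volatility approximation. Chen, Peng and Zhang [3] prove sparsity for quadratic programs on the simplex with independent random matrix entries. For least squares with Gaussian noise, Stein's identity relates the expected dimension of the optimal face to a covariance, as in Meyer and Woodroofe [13]. Bellec and Zhang [2] use a second order form of it to bound the variance of the number of variables chosen by the Lasso.

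Maximizing $S_T(b)$ is also maximum likelihood estimation of mixture weights, so some maximizer has $K\le T$ (Lindsay [12]). For Gaussian mixtures, far smaller bounds are due to Polyanskiy and Wu [14] and to Han, Shen and Wu [8].

Closest in method is Jiang [10], who proves polylogarithmic sparsity for Gaussian mixtures when the observations receive random weights. That paper bounds the Hessian of the optimal value from below in terms of the support size, and then changes variables. Section 3 follows the same scheme, but our randomness is attached to the stocks and not to the periods. The gradient of the optimal value is then the portfolio itself, whose coordinates sum to one. This is why we need no structure in the returns and obtain a sharp bound.

The greedy algorithm is a relative of the Frank–Wolfe method; see Jaggi [9]. Garber [7] obtains rates governed by the dimension of the optimal face, assuming a strict complementarity margin. Rademacher and Shu [16] give smoothed bounds on a simplex that are polynomial in the dimension. Under our different perturbation, the bounds require no margin and do not grow with $M$.

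# 2 SUMMARY OF METHODS AND RESULTS

## 2.1 A POISSON BOUND

Call a probability density $p$ on $\mathbb R^M$ *$\lambda$-regular* if

$$p(\xi+h)\ge e^{-\lambda(h_1+\dots+h_M)}p(\xi)\quad\text{for all }\xi\text{ and all }h\ge0. \tag{1}$$

Independent exponential, Laplace or logistic coordinates of scale at least $1/\lambda$, with any locations, are examples. Independence is not required. Call the market $\lambda$-regular if

$$x_{t,i}=a_{t,i}\,e^{\xi_i/T},$$

where $a$ is any positive array, fixed or random, and given $a$ the vector $\xi$ has a $\lambda$-regular density. Thus $\xi_i$ is added to the total log return of stock $i$.

Let $A$ be the set of stocks held by $b^{max}$, and let $r_{t,i}=x_{t,i}/(b^{max}\cdot x_t)$. For $K\ge2$ define

$$V=\frac1{\gamma K(K-1)}\sum_{i<j\in A}\sum_{t=1}^T(r_{t,i}-r_{t,j})^2,\qquad \gamma=\min_{i,j\in A}\frac1T\sum_{t=1}^T r_{t,i}r_{t,j}. \tag{2}$$

Like the volatility $I$ of [15], $V$ involves only the stocks held. If they fluctuate without correlation about a common factor, with small variance $\sigma^2$ per period, then $\gamma\approx1$ and $V\approx\sigma^2T$. When $K=1$ we set $V=0$, $(K-1)/V=0$ and $(1+u/V)^{K-1}=1$.

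**Theorem 1** *In a $\lambda$-regular market, $b^{max}$ is almost surely unique, and for all $u\ge0$,*

$$E\Big(1+\frac uV\Big)^{K-1}\le e^{\lambda u}. \tag{3}$$

*Hence $E[(K-1)/V]\le\lambda$. For every constant $\bar V>0$ and every $m\ge\lambda\bar V$,*

$$P(K-1\ge m,\ V\le\bar V)\le e^{-\lambda\bar V}(e\lambda\bar V/m)^m. \tag{4}$$

*If $a_{t,i}/a_{t,j}\le v$ for all $t,i,j$, then $V\le\frac12Tv^2(v^2-1)^2$.*

If $V$ were constant and $K-1$ were Poisson with mean $\lambda V$, then (3) would be an equality. This case arises in a limit.

**Theorem 2** *Fix $\lambda,\bar V>0$ and $M\ge2$. There are $\lambda$-regular markets with $T\to\infty$ in which $K-1$ converges almost surely to a variable distributed as $\min\{M-1,\mathrm{Poisson}(\lambda\bar V)\}$, and $V\to\bar V$ when that limit is positive. Consequently, there is no $u$ for which the right side of (3) can be lowered uniformly in $M$ and $T$.*

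Gaussian noise in the individual returns supplies a random drift by itself, at the price of a factor $\sqrt{\log M}$.

**Corollary 1** *Let $x_{t,i}=a_{t,i}e^{\sigma_i g_{t,i}}$, where $\sigma_i\ge\sigma>0$ are constants and the $g_{t,i}$ are independent standard normal variables, independent of $a$. Then $b^{max}$ is almost surely unique, and*

$$E\,\frac{K-1}V\le\frac{\sqrt{2\log M}}{\sigma\sqrt T}. \tag{5}$$

*For $0<\delta\le1/2$, inequality (4) holds with $\lambda=\sqrt{2\log(M/\delta)}/(\sigma\sqrt T)$ and with $\delta$ added to its right side.*

The array $a$ may contain any common factors, trends and dependence over time. When $V$ is of order $\sigma^2T$, the bound on $K-1$ is of order $\sigma\sqrt{T\log M}$.

## 2.2 INDEPENDENT STOCKS

For independent stocks we can determine $K$ to first order. No density is needed, so returns driven by coin tosses are included.

**Theorem 3** *Let $x_{t,i}=m_t(1+X_{t,i})$, where the $m_t>0$ are arbitrary. Let the $X_{t,i}$ be independent with a fixed common law of mean zero and variance $\sigma^2>0$, supported on a compact subset of $(-1,\infty)$. Suppose that $T\to\infty$, $M/\sqrt T\to\infty$ and $\log M=o(T^{1/3})$. Then, for any choice of maximizer,*

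$$\frac K{\sigma\sqrt{2T\log(M/\sqrt T)}}\to1\quad\text{in probability.}$$

In this market the portfolio of greatest expected log return holds all $M$ stocks equally. The hindsight portfolio holds a vanishing fraction of them.

## 2.3 GREEDY SELECTION

Write $e_i$ for the portfolio holding only stock $i$. The *greedy algorithm* of [15], with prespecified weights, starts from the best single stock $b_1=e_{i_1}$. For $k\ge2$ it sets

$$b_k=(1-\alpha_k)b_{k-1}+\alpha_ke_{i_k},\qquad\alpha_k=\frac2{k+2},$$

with $i_k$ chosen to maximize $S_T(b_k)$.

The standard *fully corrective* version has the same start. At step $k$ it finds the stock maximizing $\sum_tx_{t,i}/(b_{k-1}\cdot x_t)$. If that maximum is at most $T$, then $b_{k-1}$ is exactly optimal and the algorithm stops. Otherwise it selects this stock and maximizes $S_T$ over all the stocks selected so far.

**Theorem 4** *Consider a $\lambda$-regular market with $a_{t,i}/a_{t,j}\le v$ for all $t,i,j$, where $v$ is a constant. Put $\Lambda=(\lambda T+1)v^2(v^2-1)^2$.*

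*(a) The expected number of distinct stocks selected by the greedy algorithm, run forever, is at most $3+3\Lambda+\Lambda\log(1+9\Lambda^2)$.*

*(b) The fully corrective version reaches $S_T^{max}$ exactly after an expected number of selections at most $3+2\Lambda+4\Lambda^2$.*

We do not claim that these two bounds are optimal. Part (a) does not cover the line search variant used in the experiments of [15].

# 3 POISSON BOUND ANALYSIS

We use throughout the Kuhn–Tucker conditions

$$\sum_t r_{t,i}\le T,\quad\text{with equality for }i\in A. \tag{6}$$

## 3.1 A CHANGE OF VARIABLES

Let $\Psi$ be a finite convex function on $\mathbb R^M$. Alexandrov's theorem [5] states that at almost every $\xi$ there is a positive semidefinite matrix $G=G(\xi)$ such that

$$\Psi(\xi+\eta)=\Psi(\xi)+\nabla\Psi(\xi)\cdot\eta+\tfrac12\eta^\top G\eta+o(\|\eta\|^2). \tag{7}$$

**Lemma 1** *Suppose that $\nabla\Psi$ is a probability vector almost everywhere. If $\xi$ has a $\lambda$-regular density, then*

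$$E\det(\mathrm{Id}+uG)\le e^{\lambda u}\quad\text{for all }u\ge0.$$

*If instead the $\xi_i$ are independent centered normal variables with variances $\tau_i^2\ge\tau^2$, then $E\operatorname{tr}G\le\sqrt{2\log M}/\tau$.*

**Proof**: First let $\Psi$ be smooth. The map $\xi\mapsto\xi+u\nabla\Psi(\xi)$ is the gradient of a strictly convex function, so it is injective. Its displacement is nonnegative and has coordinate sum $u$. By change of variables and (1),

$$1\ge\int p(\xi+u\nabla\Psi)\det(\mathrm{Id}+uG)\,d\xi\ge e^{-\lambda u}E\det(\mathrm{Id}+uG).$$

In the normal case, integration by parts gives

$$E\operatorname{tr}G=E\sum_i\frac{\xi_i}{\tau_i^2}\,\partial_i\Psi\le E\max_i\frac{\xi_i}{\tau_i^2}\le\frac{\sqrt{2\log M}}\tau .$$

For general $\Psi$, convolve with a smooth compactly supported probability density rescaled to radius $\varepsilon$. The result is smooth and convex, and its gradients are probability vectors. The second derivatives of the kernel have $L^1$ norm $O(\varepsilon^{-2})$, so the smoothed Hessian tends to $G$ wherever (7) holds. Fatou's lemma finishes the proof. ∎

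## 3.2 CURVATURE OF THE INDEX

Fix $a$ and take

$$\Psi(\xi)=\log S_T^{max}=\max_b\sum_t\log\sum_ib_ia_{t,i}e^{\xi_i/T}.$$

This is a maximum of convex functions, so it is convex.

**Lemma 2** *Wherever (7) holds, the maximizer is unique and equals $\nabla\Psi(\xi)$. Moreover, $V>0$ if $K\ge2$, and*

$$\det(\mathrm{Id}+uG)\ge(1+u/V)^{K-1}\quad\text{for all }u\ge0. \tag{8}$$

**Proof**: Let $b$ be any maximizer and $A$ its support. Let $L$ be the space of vectors supported on $A$ with coordinate sum zero, and put $H_{ij}=\sum_tr_{t,i}r_{t,j}$ for $i,j\in A$.

Take $w\in L$, $\eta\in\mathbb R^M$ and small real $\varepsilon$. In the market with drift $\xi+\varepsilon\eta$, use the portfolio proportional to $(b_i+\varepsilon w_i)e^{-\varepsilon\eta_i/T}$. This gives

$$\Psi(\xi+\varepsilon\eta)\ge\sum_t\log\big((b+\varepsilon w)\cdot x_t\big)-T\log\sum_i(b_i+\varepsilon w_i)e^{-\varepsilon\eta_i/T}.$$

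Put $\tilde\eta_i=\eta_i-b\cdot\eta$ and $\nu=\sum_ib_i\tilde\eta_i^2$. By (6), the right side is

$$\Psi(\xi)+\varepsilon\,b\cdot\eta+\frac{\varepsilon^2}2\Big(2w\cdot\eta-w^\top Hw-\frac\nu T\Big)+O(|\varepsilon|^3).$$

Compare this with (7) for both signs of $\varepsilon$. The first order terms give $b=\nabla\Psi(\xi)$, and hence uniqueness. Inequality (8) is trivial if $K=1$, so let $K\ge2$. The second order terms give

$$\eta^\top G\eta\ge Q(\eta)-\frac\nu T,\qquad Q(\eta)=\sup_{w\in L}\,(2w\cdot\eta-w^\top Hw). \tag{9}$$

In particular $Q$ is finite. So the compression $H_L$ of $H$ to $L$ is positive definite, and $Q(\eta)=\eta^\top H_L^{-1}\eta$ for $\eta\in L$.

Next we absorb the term $\nu/T$. The numbers $N_{ij}=b_ib_j(H_{ij}-\gamma T)$, for $i,j\in A$, are symmetric and nonnegative. By (6) their row sums are $(1-\gamma)Tb_i$. The vector $w_i=b_i\tilde\eta_i$ lies in $L$ and has $w\cdot\eta=\nu$, while

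$$w^\top Hw=\sum_{i,j}N_{ij}\tilde\eta_i\tilde\eta_j\le\sum_{i,j}N_{ij}\frac{\tilde\eta_i^2+\tilde\eta_j^2}2=(1-\gamma)T\nu .$$

Optimizing over multiples of this $w$ in the definition of $Q$ gives $\nu^2\le Q(\eta)\,w^\top Hw$. Therefore $\nu/T\le(1-\gamma)Q(\eta)$, and (9) shows that the compression of $G$ satisfies $G_L\succeq\gamma H_L^{-1}$.

Let $h_1,\dots,h_{K-1}>0$ be the eigenvalues of $H_L$. The orthogonal projection onto $L$ is $K^{-1}\sum_{i<j\in A}(e_i-e_j)(e_i-e_j)^\top$. So by (2) the mean of the $h_j$ is $\gamma V$, and $V>0$. Now use $G\succeq0$, eigenvalue interlacing, and the convexity of $h\mapsto\log(1+u\gamma/h)$ to obtain

$$\det(\mathrm{Id}+uG)\ge\det(\mathrm{Id}_L+uG_L)\ge\prod_j\Big(1+\frac{u\gamma}{h_j}\Big)\ge\Big(1+\frac uV\Big)^{K-1}.\qquad∎$$

## 3.3 PROOF OF THE POISSON BOUND

**Proof of Theorem 1**: Condition on $a$. Lemmas 1 and 2 give uniqueness and (3). Since $(1+u/V)^{K-1}\ge1+u(K-1)/V$, letting $u\downarrow0$ gives the bound on the mean. Taking $u=(s-1)\bar V$ with $s\ge1$ gives

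$$E\big[s^{K-1}1_{\{V\le\bar V\}}\big]\le e^{\lambda\bar V(s-1)}.$$

Markov's inequality with $s=m/(\lambda\bar V)$ yields (4).

For the last claim, call a stock *dominated* if another stock has a strictly larger return in every period. Such a stock is not held. If $i$ is undominated, then for each $j$ some period has $x_{t,i}\ge x_{t,j}$, which forces $e^{(\xi_j-\xi_i)/T}\le v$. Hence

$$x_{t,j}/x_{t,i}\le v^2\quad\text{for all }t,j\text{ and all undominated }i. \tag{10}$$

For $i,j\in A$ it follows that $|r_{t,i}-r_{t,j}|\le v^2-1$ and $r_{t,i}\ge v^{-2}$. The latter and (6) give $\gamma\ge v^{-2}$. Substitution in (2) completes the proof. ∎

**Remark** The argument applies beyond portfolios. Let $f$ be concave and twice continuously differentiable near the simplex, with $-(e_i-e_j)^\top\nabla^2f\,(e_i-e_j)\le2\bar V$ for all $i,j$. Let $\xi$ have a $\lambda$-regular density. For $\Psi(\xi)=\max_b\{f(b)+\xi\cdot b\}$, the trial point $b+\varepsilon w$ gives (9) with $H=-\nabla^2f(b)$ and without the term $\nu/T$. So the support size of the exact maximizer satisfies $Es^{K-1}\le e^{\lambda\bar V(s-1)}$ for all $s\ge1$, in every dimension.

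**Proof of Corollary 1**: Put $\xi_i=\sigma_i\sum_tg_{t,i}$. These are independent normal variables with variances $\sigma_i^2T$. They are independent of the residuals $\sigma_ig_{t,i}-\xi_i/T$, which we absorb into $a$. Lemma 2 gives uniqueness. Differentiating (8) at $u=0$ gives $\operatorname{tr}G\ge(K-1)/V$, and (5) follows from Lemma 1.

Let $\rho=\sqrt{2\log(M/\delta)}>1$ and let $\varphi$ be the standard normal density. For $y>\rho$ replace $\varphi(y)$ by the larger value $\varphi(\rho)e^{-\rho(y-\rho)}$, and renormalize. The new density has logarithmic derivative at least $-\rho$. Its total variation distance from $\varphi$ is at most $\varphi(\rho)/\rho\le\delta/M$. Using it for every $\xi_i/(\sigma_i\sqrt T)$ produces a $\lambda$-regular market and changes probabilities by at most $\delta$. ∎

## 3.4 SHARPNESS

**Proof of Theorem 2**: Let $T$ be a large multiple of $2M$, and let $\delta=\sqrt{M\bar V/T}$. In each period one stock has $a_{t,i}=1\pm\delta$ and the others have $a_{t,i}=1$. Each pair of a stock and a sign occurs $T/(2M)$ times. Let the $\xi_i$ be independent exponential variables of rate $\lambda$, the same for all $T$.

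For fixed $\xi$, Taylor expansion shows that

$$\log S_T(b)\to\xi\cdot b-\tfrac12\bar V\|b\|^2$$

uniformly on the simplex, together with the derivatives in the directions $e_i-e_j$. The limit has the unique maximizer $b_i=(\xi_i-\theta)_+/\bar V$, where $\theta$ makes the weights sum to one. This is the threshold rule that appears in [11].

Almost surely no $\xi_i$ equals $\theta$. The maximizers converge, so every stock with $\xi_j>\theta$ is eventually held. If $\xi_i<\theta<\xi_j$, the derivative at the maximizer in the direction $e_i-e_j$ tends to $\xi_i-\theta<0$, so $i$ is eventually not held. Thus $K\to K_\infty=\#\{i:\xi_i>\theta\}$. Also $\gamma\to1$ and $\sum_t(r_{t,i}-r_{t,j})^2\to2\bar V$ for $i\ne j$, so $V\to\bar V$ when $K_\infty\ge2$.

Order the drifts as $\xi_{(1)}>\dots>\xi_{(M)}$. For $1\le m<M$, we have $K_\infty-1\ge m$ exactly when

$$\sum_{j=1}^m(\xi_{(j)}-\xi_{(m+1)})=\sum_{j=1}^m j(\xi_{(j)}-\xi_{(j+1)})<\bar V .$$

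By Rényi's representation [17], the terms of the second sum are independent exponential variables of rate $\lambda$. So this event has probability $P(\mathrm{Poisson}(\lambda\bar V)\ge m)$. The final assertion follows from Fatou's lemma on letting $T\to\infty$ and then $M\to\infty$. ∎

# 4 INDEPENDENT STOCK ANALYSIS

The factors $m_t$ do not affect the maximizer, so we take $m_t=1$. Put

$$\ell=\log M,\quad\rho=\sqrt{2\log(M/\sqrt T)},\quad n=\lceil\sigma\rho\sqrt T\rceil,\quad\Delta=\frac{\sigma\sqrt T}\rho,\quad\xi_i=\sum_tX_{t,i}.$$

The hypotheses give $\rho\to\infty$, $n=o(M)$, $n\ell=o(T)$ and $n\Delta\sim\sigma^2T$. We must show that $K/n\to1$. Constants $c,C>0$ depend only on the law of $X_{t,i}$, and "with high probability" means with probability tending to one.

**Lemma 3** *With high probability $\max_i\xi_i\le2\sigma\sqrt{T\ell}$. There is a nonrandom $\theta_0\sim\sigma\rho\sqrt T$ with the following property. Define*

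$$N(\tau)=\#\{i:\xi_i>\theta_0+\tau\Delta\},\qquad\Sigma(\tau)=\frac1{n\Delta}\sum_i(\xi_i-\theta_0-\tau\Delta)_+.$$

*Then for each fixed real $\tau$, in probability,*

$$\frac{N(\tau)}n\to e^{-\tau},\qquad\Sigma(\tau)\to e^{-\tau},\qquad\frac1{n\Delta^2}\sum_i(\xi_i-\theta_0)_+^2\to2 .$$

**Proof**: Let $\bar\Phi$ be the standard normal tail. Cramér's theorem [6, XVI.7] gives $P(\xi_i>y\sigma\sqrt T)\sim\bar\Phi(y)$ uniformly for $0\le y\le2\sqrt\ell$, since $\sqrt\ell=o(T^{1/6})$. A union bound gives the first claim.

Define $\rho'$ by $M\bar\Phi(\rho')=n$, and let $\theta_0=\sigma\rho'\sqrt T$. Since $\log(M/n)\sim\rho^2/2$, we have $\rho'\sim\rho$. The binomial variable $N(\tau)$ has mean asymptotic to $M\bar\Phi(\rho'+\tau/\rho)\sim ne^{-\tau}$. Hence $N(\tau)/n\to e^{-\tau}$ in $L^1$.

The other two quantities equal $n^{-1}\int_\tau^\infty N(s)\,ds$ and $2n^{-1}\int_0^\infty sN(s)\,ds$. With high probability the integrands vanish where $\rho'+s/\rho>2\sqrt\ell$. For the remaining $s\ge0$ and large $T$, the inequality $\bar\Phi(\rho'+h)\le e^{-\rho'h}\bar\Phi(\rho')$ gives $EN(s)/n\le2e^{-s/2}$. Dominated convergence applies. ∎

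The next lemma shows that the threshold rule of Section 3.4 holds approximately, although the volatility per period is now fixed.

**Lemma 4** *There is a nonrandom sequence $\varepsilon_T\to0$ such that, with high probability, every maximizer $b$ satisfies*

$$\sigma^2Tb_i=(\xi_i+\zeta_i-\theta)_+\quad\text{for all }i, \tag{11}$$

*for some number $\theta$ and some vector $\zeta$ with $\|\zeta_J\|\le\varepsilon_T^2\Delta\sqrt n$ for every set $J$ of at most $n$ stocks.*

**Proof**: We use two standard bounds [18, Theorems 4.4.5 and 4.6.1]. Let $Y$ be a $p\times q$ matrix of independent copies of $X_{t,i}$, and let $s\ge0$. Each of

$$\|Y\|\le C(\sqrt p+\sqrt q+s),\qquad\|Y^\top Y-\sigma^2p\,\mathrm{Id}\|\le C\big[\sqrt p(\sqrt q+s)+(\sqrt q+s)^2\big]$$

fails with probability at most $2e^{-s^2}$. Take $s^2=5n\ell$ and apply a union bound, noting that eventually $T\le M^2$. With high probability, for all sets $J$ of at most $2n$ stocks and $R$ of at most $n$ periods,

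$$\|X_J^\top X_J-\sigma^2T\,\mathrm{Id}\|\le C\sqrt{Tn\ell}=o(T),\qquad\|X_{R,J}\|\le C\sqrt{n\ell}.$$

By Lemma 3 we may also assume that $\max_i\xi_i\le2\sigma\sqrt{T\ell}$, that $\sum_i(\xi_i-\theta_0)_+^2\le3n\Delta^2$, and that there is a set $J_0$ of $n$ stocks with $\xi_i>\theta_0-\Delta>0$. The rest of the argument is deterministic.

For any portfolio $b$, put $y=Xb$ and $\beta=\|b\|+n^{-1/2}$. As in [4], sort the weights in decreasing order and cut them into blocks of $n$. Each block after the first has norm at most $n^{-1/2}$ times the sum of the preceding block. So the norms of the blocks add to at most $\beta$. Summing over blocks gives, for $|J|,|R|\le n$,

$$\big|\|y\|^2-\sigma^2T\|b\|^2\big|\le o(T)\beta^2,\quad\|X_J^\top y-\sigma^2Tb_J\|\le o(T)\beta,\quad\|y_R\|\le C\sqrt{n\ell}\,\beta. \tag{12}$$

*A first bound on $\beta$.* The returns are bounded away from zero and infinity, so

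$$\xi\cdot b-C\|y\|^2\le\log S_T(b)\le\xi\cdot b-c\|y\|^2 .$$

Equal weights on $J_0$ give $\log S_T^{max}\ge-CT/n$. From now on let $b$ be a maximizer. Then $\|y\|^2\le C\sqrt{T\ell}$, and (12) gives $\beta^2\le C\sqrt{\ell/T}$. In particular $\ell\beta^2=o(1)$.

*The optimality conditions.* Let $R$ contain the $n$ periods with largest $|y_t|$. Since the $y_t$ are bounded,

$$\sum_ty_t^4\le C\|y_R\|^2+\frac{\|y_R\|^2}n\|y\|^2\le Cn\ell\beta^2+C\ell T\beta^4=o(T)\beta^2. \tag{13}$$

Up to a term that does not depend on $i$, the $i$th partial derivative of $\log S_T$ is

$$\sum_t\frac{X_{t,i}}{1+y_t}=\xi_i-\sigma^2Tb_i+\zeta_i,\qquad\zeta_i=\sigma^2Tb_i-(X^\top y)_i+\sum_t\frac{X_{t,i}y_t^2}{1+y_t}.$$

The Kuhn–Tucker conditions are therefore (11). From (12), (13) and $\|X_J\|\le C\sqrt T$ we get $\|\zeta_J\|\le o(T)\beta$ whenever $|J|\le n$.

*The final bound on $\beta$.* Sum $\sigma^2Tb_i\ge\xi_i+\zeta_i-\theta$ over $J_0$ to obtain

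$$\theta_0-\theta\le\Delta+\sigma^2T/n+o(T)\beta/\sqrt n .$$

Let $J$ index the $n$ largest weights. By (11),

$$\sigma^2T\|b_J\|\le\sqrt{3n}\,\Delta+\|\zeta_J\|+\sqrt n\,(\theta_0-\theta)_+\le CT/\sqrt n+o(T)\beta .$$

Since $\beta\le\|b_J\|+2n^{-1/2}$, it follows that $\beta\le C/\sqrt n$. So for every set $J$ of at most $n$ stocks, $\|\zeta_J\|=o(T/\sqrt n)=o(\Delta\sqrt n)$. ∎

**Proof of Theorem 3**: Write $\varepsilon=\varepsilon_T$ and $\theta=\theta_0+\tau^*\Delta$, and let $B=\{i:|\zeta_i|>\varepsilon\Delta\}$. Lemma 4, applied to subsets of $B$, gives $|B|\le\varepsilon^2n$ and $\sum_{i\in B}|\zeta_i|\le\varepsilon^2n\Delta$. Summing (11) over all stocks yields

$$\Sigma(\tau^*+\varepsilon)-\varepsilon^2\le\frac{\sigma^2T}{n\Delta}\le\Sigma(\tau^*-\varepsilon)+\varepsilon^2 .$$

The middle term tends to one. Since $\Sigma$ is nonincreasing and $\Sigma(\tau)\to e^{-\tau}$, we conclude that $\tau^*\to0$ in probability. Again by (11),

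$$N(\tau^*+\varepsilon)-|B|\le K\le N(\tau^*-\varepsilon)+|B| .$$

Lemma 3 and the monotonicity of $N$ now give $K/n\to1$. ∎

# 5 GREEDY SELECTION ANALYSIS

Define the *deficit* of stock $i$ as $d_i=T-\sum_tr_{t,i}$. By (6) it is nonnegative, and it is zero for stocks that are held. Put $\kappa=T/(\lambda T+1)$, and call a stock a *contender* if $d_i<\kappa$. We show that contenders are few and that other stocks are seldom selected.

The first lemma shifts one random coefficient at a time, a device familiar from smoothed analysis [1].

**Lemma 5** *In a $\lambda$-regular market, the expected number of contenders is at most $e\,EK$.*

**Proof**: Let $i$ be a contender, and increase $\xi_i$ by $1/\lambda$. We claim that $S_T^{max}$ strictly increases. This is clear if $i$ was held. Otherwise the derivative of the new log wealth at the old maximizer, toward $e_i$, is

$$e^{1/(\lambda T)}(T-d_i)-T>\Big(1+\frac1{\lambda T}\Big)(T-\kappa)-T=0 .$$

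Portfolios that omit $i$ have unchanged wealth, so $i$ is held after the shift. By (1), $P(i\text{ is a contender})\le e\,P(i\text{ is held})$. Now sum over $i$. ∎

**Lemma 6** *Under the ratio bound of Theorem 4, put $W=T(v^2-1)^2$. The selections of the greedy algorithm satisfy*

$$d_{i_k}\le\frac{3W}{\sqrt{k+3}},\qquad\sum_{j=1}^kd_{i_j}\le W(1+\log k).$$

*Those of the fully corrective version satisfy $d_{i_k}\le2W/\sqrt{k+2}$.*

**Proof**: Neither algorithm selects a dominated stock, so we delete these stocks. By (10) we may rescale each period so that the remaining returns lie in $[1,v^2]$. Let $f=\log S_T$ and $h(b)=f(b^{max})-f(b)$. On the simplex, the second derivative of $f$ along any difference of two portfolios is at least $-W$.

We first recall the usual rate [9, 15]. Expansion at $b^{max}$ toward a stock that is held gives $h(b_1)\le W/2$. Both algorithms do at least as well as a step of size $\alpha_k$ toward the stock with the largest partial derivative. So $h(b_k)\le(1-\alpha_k)h(b_{k-1})+\alpha_k^2W/2$, and by induction

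$$h(b_k)\le\frac{2W}{k+3}. \tag{14}$$

Write $z_t=b\cdot x_t$ and $z_t^*=b^{max}\cdot x_t$. Then

$$h(b)=\sum_ib_id_i+\sum_t\Big(\frac{z_t}{z_t^*}-1-\log\frac{z_t}{z_t^*}\Big)\ge\sum_ib_id_i+\frac12\sum_t\Big(\frac1{z_t}-\frac1{z_t^*}\Big)^2. \tag{15}$$

The inequality is Taylor's formula for $-\log$ between $1/z_t$ and $1/z_t^*$, where its second derivative is at least one. Fix $j\in A$. By (15) and the Cauchy–Schwarz inequality,

$$d_i=\sum_t\frac{x_{t,j}-x_{t,i}}{z_t^*}\le\partial_jf(b)-\partial_if(b)+\sqrt{2Wh(b)}. \tag{16}$$

For $k=1$, (15) gives $d_{i_1}\le W/2$, so let $k\ge2$. For the fully corrective version, (14) and (16) at $b_{k-1}$ give the claim directly. For the greedy algorithm, $b_k+\alpha_k(e_j-e_{i_k})$ was a candidate at step $k$ and is no better than $b_k$. Hence $\partial_jf(b_k)-\partial_{i_k}f(b_k)\le\alpha_kW/2$, and (16) gives

$$d_{i_k}\le\frac W{k+2}+\frac{2W}{\sqrt{k+3}}\le\frac{3W}{\sqrt{k+3}} .$$

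Finally, the $m$th greedy selection contributes weight at least $2(m+1)/((k+1)(k+2))$ to $b_k$. By (14) and (15), $D_k=\sum_{m\le k}(m+1)d_{i_m}$ is at most $(k+1)W$. Summation by parts gives

$$\sum_{m\le k}d_{i_m}=\frac{D_k}{k+1}+\sum_{m<k}\frac{D_m}{(m+1)(m+2)}\le W(1+\log k).\qquad∎$$

**Proof of Theorem 4**: Theorem 1 gives $EK\le1+\Lambda/2$. By Lemma 5, the expected number of contenders is at most $3+2\Lambda$. Note also that $W/\kappa\le\Lambda$.

By Lemma 6, the greedy algorithm can select a stock of deficit at least $\kappa$ only at steps $k\le9\Lambda^2$. The bound on the sum of the deficits limits the number of such selections to $\Lambda(1+\log(1+9\Lambda^2))$. This proves (a).

The fully corrective version can make such a selection only at steps $k\le4\Lambda^2$. It never selects a stock twice, because after reoptimization every stock already selected has $\partial_if\le T$. This proves (b). ∎

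# 6 COMPARISON WITH REPORTED MARKET DATA

We have run no new experiments, but the figures in [15] permit a rough comparison. Their volatility measure satisfies

$$I-1=\frac1T\sum_t\sum_ib_i^{max}(r_{t,i}-1)^2,$$

so we use $I-1$ as a proxy for $\sigma^2$ and take $M=500$.

For 1996–2005 they report $T=120$ and $I=1.04$. The formula of Theorem 3 gives about six stocks, and their algorithm selected five. For 1986–2005 they report $T=240$ and $I=1.008$. The formula gives about four, and their algorithm selected nine.

Real stocks are not independent or identically distributed, and a selected stock need not belong to $b^{max}$. So this comparison checks only the order of magnitude. It does indicate that a handful is the size to expect even when no stock has a better return distribution than any other.
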